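# When pairs control groups of any size: dimension-free bounds for the conditional tail dependence coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CLEF algorithm looks for groups of simultaneously extreme variables. It uses the limiting probability $\kappa$ that all members of a group are extreme given that at most one is not, and compares it with one tolerance level for all group sizes. We give conditions under which a common level is justified. If the exponent measure is log-concave on the logarithmic scale and all pairs in the group have joint tail coefficient at least $\chi$, then $\kappa\ge\exp(-C\chi^{-15})$ for a universal constant $C$; no bound polynomial in $\chi$ is possible. The proof rests on a new exponential moment inequality for the smallest coordinate of a log-concave vector, which uses the recently proved Kannan–Lovász–Simonovits inequality. For totally positive and for Hüsler–Reiss exponent measures we obtain a sharp result: the coefficient of a group is never below that of its worst pair. For extremal-$t$ models with smallest correlation $r>0$, the sharp bound is the smaller of $r$ and the worst pairwise value. In the totally positive and Hüsler–Reiss cases, the groups targeted by CLEF are therefore the cliques of a graph. Given independent observations of $d$ variables and a small bivariate bias, they can be recovered, up to a small change of tolerance, from $O(\log d)$ extremes per variable.

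*Keywords:* multivariate extremes; asymptotic dependence; log-concavity; total positivity; isoperimetry; high-dimensional data

*MSC:* 62G32, 60G70, 60E15, 62H20

## 1 Introduction

Suppose that all but at most one of the gauging stations in a river basin report a flood. How likely is it that all of them do? With two stations, the answer is a function of the usual tail dependence coefficient. With a thousand stations, there are a thousand ways for exactly one station to be spared, and one might expect the probability to be tiny. The question matters for any method that assembles large groups of jointly extreme variables one member at a time.

Such groups can be found by thresholding the empirical exponent measure, as in the DAMEX algorithm [15], through hidden regular variation [28], by projection [21, 7] or by clustering [14]; see [13] for a review. The CLEF algorithm of Chiapino and Sabourin [8] grows groups in the manner of Apriori [1]. The joint tail coefficient $\rho_\alpha$ of a group $\alpha$ decreases as the group grows, so CLEF works with the conditional probability above, denoted by $\kappa_\alpha$. Chiapino, Sabourin and Segers [9] derive the limit law of its estimator in fixed dimension and turn the stopping rule into a test.

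The method rests on the premise that $\kappa_\alpha$ can be compared with the same tolerance at every group size. This is motivated informally in [9], where the level $0.08$ is tuned in experiments with groups of at most eight variables. Without assumptions the premise is false (Example 1). To our knowledge it has not been established for any general class of models, including the Hüsler–Reiss family. Model-free inequalities between extremal coefficients [27] cannot deliver it. Comparison inequalities within parametric families [10] bound each $\rho_\alpha$ separately, whereas $\kappa_\alpha$ depends on a sum of $|\alpha|$ small differences between such coefficients. The closest precedent we know is the classical theory of spacings of independent, identically distributed variables with monotone hazard rate [3].

We make three contributions. First, we prove the premise for the nonparametric class of log-concave exponent measures: a lower bound on the pairwise coefficients yields a lower bound on $\kappa_\alpha$ that does not involve $|\alpha|$. This part uses the Kannan–Lovász–Simonovits (KLS) inequality, whose proofs [4, 2] are recent preprints. Second, by classical tools only, we find the exact bounds for totally positive models, for Hüsler–Reiss models, and for extremal-$t$ models with positive correlations. In the first two classes, the worst subgroup is always a pair. Third, we draw the consequences. In those two classes, the population version of CLEF rejects no candidate after its pairwise stage. A pairwise procedure can then find a group with exponentially fewer extremes than CLEF needs. We also obtain the best possible lower bound on $\rho_\alpha$ in terms of the worst pair under total positivity.

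Section 2 fixes the notation. Log-concave models are treated in Section 3, totally positive and Hüsler–Reiss models in Section 4, and extremal-$t$ models in Section 5. Section 6 contains the consequences for the search for groups, and Section 7 some open questions. Appendix A holds the proofs and Appendix B the pairwise algorithm.

## 2 Exponent measures and tail dependence coefficients

Let $\boldsymbol X=(X_1,\dots,X_d)$ have continuous margins $F_j$ and put $V_j=1/\{1-F_j(X_j)\}$. Assume that $t\,\mathbb P[\boldsymbol V\in t\,\cdot\,]$ converges vaguely on $[0,\infty]^d\setminus\{\boldsymbol 0\}$ to an exponent measure $\mu$. One can write
$$\mu(\cdot)=\int_0^\infty \mathbb P[s\boldsymbol W\in\cdot\,]\,s^{-2}\,ds$$
for a nonnegative random vector $\boldsymbol W$, called a generator. The marginal masses $m_j=\mathbb E W_j$ then equal one. To cover components of mixtures, Theorems 1 and 3 allow arbitrary $m_j\in(0,1]$. Elsewhere $\mu$ has unit margins.

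For a nonempty $\alpha\subset\{1,\dots,d\}$, the joint tail coefficient is
$$\rho_\alpha=\mu\{\boldsymbol x: x_j>1\text{ for all }j\in\alpha\}=\mathbb E\min_{j\in\alpha}W_j .$$
From now on a *group* has at least two elements, and $ij$ stands for a pair $\{i,j\}$ with $i\neq j$. Put $A_j=\rho_{\alpha\setminus j}-\rho_\alpha$, the mass of the event that $j$ is the only member of $\alpha$ that is not large. If $\rho_\alpha>0$, the conditional tail dependence coefficient of [8, 9] is
$$\kappa_\alpha=\frac1{1+\theta_\alpha},\qquad \theta_\alpha=\frac{1}{\rho_\alpha}\sum_{j\in\alpha}A_j .\tag{1}$$
Otherwise $\kappa_\alpha=0$. For a pair, $\theta_{ij}=(m_i+m_j)/\rho_{ij}-2$. With unit margins this gives $\kappa_{ij}=\rho_{ij}/(2-\rho_{ij})$.

Let $\mathbb M$ be the family of groups with $\rho_\alpha>0$. Run on the true coefficients with tolerance $c$, CLEF returns the maximal elements of
$$\mathbb M(c)=\{\alpha:\ \kappa_\beta\ge c\text{ for every group }\beta\subset\alpha\}.$$
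Let $\mathbb K(c)$ be the family of groups that are cliques of the graph with edges $\{ij:\kappa_{ij}\ge c\}$. Clearly $\mathbb M(c)\subset\mathbb K(c)$. In general the two can be very different.

**Example 1.** Let all coordinates of $\boldsymbol W$ equal $1$, except for one, chosen uniformly at random, which equals $\delta\in(0,1)$. After normalizing the margins, $\rho_{ij}\ge1-2/d$ for all pairs and every group belongs to $\mathbb M$. Yet $\kappa_{\{1,\dots,d\}}=\delta$.

Our bounds compare $A_j$ with the part of $\rho_\alpha$ on which $j$ is the smallest coordinate,
$$p_j=\mathbb E\big[W_j;\ W_j<\min\nolimits_{i\in\alpha\setminus j}W_i\big].$$
Since $\sum_{j\in\alpha}p_j\le\rho_\alpha$, we have, whenever $\rho_\alpha>0$,
$$A_j\le T p_j\ \text{ for all } j\in\alpha\quad\Longrightarrow\quad\theta_\alpha\le T.\tag{2}$$

Suppose that $\boldsymbol W=e^{\boldsymbol U}$ is strictly positive. Let $\mathbb P_j$ have density $W_j/m_j$ with respect to $\mathbb P$, as in the theory of extremal functions [11], and put $Z_j=\min_{i\in\alpha\setminus j}(U_i-U_j)$. Then
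$$\rho_\alpha=m_j\,\mathbb E_j\min(e^{Z_j},1),\qquad A_j=m_j\,\mathbb E_j(e^{Z_j}-1)_+,\qquad p_j=m_j\,\mathbb P_j[Z_j>0].\tag{3}$$
The task is thus to bound the overshoot of a minimum of arbitrarily many dependent variables, given the possibly very rare event that this minimum is positive.

The letter $C$ denotes universal constants, whose value may change between occurrences. The standard normal density, distribution function and survival function are $\varphi$, $\Phi$ and $\bar\Phi$.

## 3 Conditional tail dependence: log-concave models

A random vector is log-concave if it has a log-concave density on some affine subspace.

**Condition 1 (Log-concavity).** The measure $\mu$ has a generator $\boldsymbol W=e^{\boldsymbol U}$ with $\boldsymbol U$ log-concave.

The condition holds if the image of $\mu$ under the componentwise logarithm is concentrated on $\mathbb R^d$ and has a log-concave density. It covers the Hüsler–Reiss, logistic, negative logistic and Dirichlet models. It involves no symmetry or conditional independence assumption.

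**Theorem 1.** *Assume Condition 1. Let $\alpha$ be a group such that $\rho_{ij}\ge\chi>0$ for all pairs in $\alpha$. Then*
$$\kappa_\alpha\ \ge\ \exp(-C\chi^{-15}),$$
*where $C$ is a universal constant.*

We have not optimized the power $15$, but the exponential form of the bound cannot be avoided.

**Proposition 1.** *For every $0<\chi\le1/270$, there is an exchangeable trivariate model satisfying Condition 1 such that $\rho_{ij}\ge\chi$ for all pairs and $\kappa_{\{1,2,3\}}\le\exp\{-1/(54\chi)\}$.*

Theorem 1 follows from an inequality that may be of independent interest.

**Theorem 2.** *Let $(Y_1,\dots,Y_N)$ be log-concave and put $Z=\min_iY_i$. Let $\sigma\ge1$, $0<\varepsilon\le1$ and $B\ge0$ be such that*
$$\operatorname{Var}Y_i\le\sigma^2,\qquad \log\mathbb E\,e^{(1+\varepsilon)(Y_i-\mathbb EY_i)}\le B,\qquad i=1,\dots,N.$$
*Then*
$$\log\mathbb E\,e^{Z-\mathbb EZ}\le 2B/\varepsilon+C(\sigma/\varepsilon)^7 .$$

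So the centred minimum inherits the exponential moments of the coordinates, uniformly in $N$, with an arbitrarily small loss in the exponent. The trivial bound $Z\le Y_1$ does not give this, because $\mathbb EY_1-\mathbb EZ$ may grow with $N$. Concentration of measure does not give it either: the KLS inequality controls $\mathbb Ee^{t(Z-\mathbb EZ)}$ only for $t\le1/(C\sigma)$, whereas (3) requires $t=1$. For one-sided deviation bounds in the Gaussian case, see [24].

The proof follows the law of the vector along the tilts $e^{tZ}$ and shows that its covariance can grow large only on a subspace of small dimension. Tracking a covariance matrix along a path of log-concave tilts is an idea from stochastic localization [12]. Here the path is deterministic and is driven by $Z$ itself.

## 4 Conditional tail dependence: totally positive and Hüsler–Reiss models

**Condition 2 (Total positivity).** The image of $\mu$ under the componentwise logarithm is concentrated on $\mathbb R^d$ and has a density $\lambda$ that is $\mathrm{MTP}_2$, that is, $\lambda(\boldsymbol x)\lambda(\boldsymbol y)\le\lambda(\boldsymbol x\vee\boldsymbol y)\lambda(\boldsymbol x\wedge\boldsymbol y)$.

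This is the $\mathrm{EMTP}_2$ property of Röttger, Engelke and Zwiernik [26], written for the exponent measure. It holds if $U_1,\dots,U_d$ are independent with log-concave densities [26, Proposition 3.7], hence for the logistic, negative logistic and Dirichlet models.

**Condition 3 (Hüsler–Reiss).** The measure $\mu$ has a generator $e^{\boldsymbol U}$ with $\boldsymbol U$ Gaussian and $\Gamma_{ij}=\operatorname{Var}(U_i-U_j)>0$ for all pairs.

A Hüsler–Reiss model satisfies Condition 2 only if its precision matrix is a graph Laplacian [26, Theorem 3.4]. The two conditions therefore call for different proofs.

**Theorem 3.** *Under Condition 2 or Condition 3, every group $\alpha$ satisfies*
$$\kappa_\alpha\ \ge\ \min_{ij\subset\alpha}\kappa_{ij}.\tag{4}$$

For a Hüsler–Reiss model with unit margins, (4) reads $\kappa_\alpha\ge\bar\Phi(D/2)/\Phi(D/2)$, where $D^2=\max_{ij\subset\alpha}\Gamma_{ij}$. For a Brown–Resnick process, the bound depends only on the diameter of the region in the variogram metric, however many stations it contains. Under Condition 2, equality can hold at all group sizes at once.

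**Example 2.** Let $W_j=(1+\theta)\,\Omega_j^{\theta}$, where $\theta>0$ and the $\Omega_j$ are independent and uniform on $(0,1)$. Conditions 1 and 2 hold. A beta integral gives
$$\rho_\alpha=\prod_{l=2}^{|\alpha|}\frac l{l+\theta},$$
which is of order $|\alpha|^{-\theta}$. By (1), $\theta_\alpha=\theta$ for every group.

The argument under total positivity also works at a finite threshold, without regular variation. It then links $\kappa_\alpha$ to the other coefficient used in [9], the Ledford–Tawn coefficient $\eta_\alpha$ [19]. For $u>0$, put $\rho_\alpha(u)=\mathbb P[\min_{j\in\alpha}\log V_j>u]$ and define $\theta_\alpha(u)$ from these probabilities as in (1). Define the local coefficient of tail dependence by $1/\eta_\alpha(u)=-\frac{d}{du}\log\rho_\alpha(u)$.

**Proposition 2.** *Suppose that $\log\boldsymbol V$ has an $\mathrm{MTP}_2$ density. Suppose also that the joint survival functions of its subvectors are differentiable at $(u,\dots,u)$, with nonzero partial derivatives. Then every group satisfies*
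$$\theta_\alpha(u)\le\max_{ij\subset\alpha}\ \theta_{ij}(u)\,\max\Big\{1,\frac{\eta_{ij}(u)}{\eta_\alpha(u)}\Big\}.$$

Equality holds for independent variables. Under these assumptions, a group that fails the criterion based on $\kappa$ while all its pairs pass must also show a drop in $\eta$. This agrees with the good performance of the $\eta$-based criteria in [9], although the proposition does not compare the powers of the tests.

## 5 Conditional tail dependence: extremal-$t$ models

Elliptical distributions with a regularly varying radius lead to the extremal-$t$ model [23]. Its generator is proportional to $((G_j)_+^\gamma)_{j}$, where $\gamma>0$ and $\boldsymbol G$ is centred Gaussian with unit variances and correlations $R_{ij}<1$. The generator can have zero coordinates, so Sections 3 and 4 do not apply.

The classical bivariate formula can be written as $\rho_{ij}=\mathbb P[B_\gamma>(1-R_{ij})/2]$, with $B_\gamma\sim\mathrm{Beta}(\frac12,\frac{\gamma+1}2)$. Thus $\kappa_{ij}=\psi_\gamma(R_{ij})$, where $\psi_\gamma(r)$ is continuous and strictly increasing in $r$, and decreasing in $\gamma$.

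**Theorem 4.** *In an extremal-$t$ model, let $\alpha$ be a group such that $r=\min_{ij\subset\alpha}R_{ij}>0$. Then*
$$\kappa_\alpha\ \ge\ \min\{r,\psi_\gamma(r)\}=\min\Big\{r,\ \min_{ij\subset\alpha}\kappa_{ij}\Big\}.$$
*For all $\gamma>0$ and $r\in(0,1)$, this bound is the infimum of $\kappa_\alpha$ over groups of all sizes in which every correlation equals $r$.*

In particular, positive pairwise tail dependence does not suffice in this family. As $r\downarrow0$, the pairwise coefficients tend to $\psi_\gamma(0)>0$, while the infimum over groups tends to zero.

## 6 Consequences for the search for groups

We first identify the target of CLEF.

**Corollary 1.**

*(a) Under Condition 2 or 3, $\mathbb M(c)=\mathbb K(c)$ for every $c$.*

*(b) Fix $\gamma>0$ and $c\in(0,1)$. The identity $\mathbb M(c)=\mathbb K(c)$ holds for all extremal-$t$ models with parameter $\gamma$, in all dimensions, if and only if $\psi_\gamma(c)\le c$.*

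Since $\psi_3(0.08)\approx0.074$, part (b) applies to the tolerance used in [9] whenever $\gamma\ge3$.

Next, joint tail coefficients decay at most polynomially in the size of the group. Given $\chi\in(0,1]$, put
$$\theta=\exp(C\chi^{-15})\ \text{ under Condition 1},\qquad \theta=2(1-\chi)/\chi\ \text{ under Condition 2 or 3},\tag{5}$$
with $C$ as in Theorem 1.

**Corollary 2.** *Assume one of Conditions 1–3. If $\rho_{ij}\ge\chi$ for all pairs in $\alpha$, then, with $\theta$ as in (5),*
$$\rho_\alpha\ \ge\ \prod_{l=2}^{|\alpha|}\frac l{l+\theta}\ \ge\ |\alpha|^{-\theta}.$$
*Under Condition 2, the first bound is attained for every $\chi<1$ and every group size.*

By comparison, chaining the basic correlation inequality for $\mathrm{MTP}_2$ measures gives only $\rho_\alpha\ge\chi^{|\alpha|-1}$.

Conditions 1–3 describe a single maximal group. Models with several groups, such as the asymmetric logistic model and the mixtures in [22], are sums of such components.

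**Corollary 3.** *Let $\mu=\mu_1+\dots+\mu_K$, where $\mu_l$ is an exponent measure concentrated on the face on which exactly the coordinates in $\alpha_l$ are positive. Assume that:*

- *there is an integer $h\ge1$ such that $|\alpha_l\cap\alpha_{l'}|\le h$ whenever $l\neq l'$;*
- *$\mu_l\{x_i>1,x_j>1\}\ge\chi>0$ for every $l$ and every pair in $\alpha_l$;*
- *on their faces, either all $\mu_l$ satisfy Condition 1, or each satisfies Condition 2 or 3.*

*Then, with $\theta$ as in (5), $\mathbb M(c)=\mathbb M$ for all $0<c\le\frac12\chi(h+1)^{-\theta}$.*

A single tolerance thus separates the tail-dependent groups from all others, and it depends on the model only through $\chi$ and $h$. The simulation design of [9], before noisy features are added, is of this form with $h=2$.

Finally, consider $n$ independent copies of $\boldsymbol X$ and an integer $1\le k<n$. Let $k\widehat\rho_\alpha$ be the number of observations that rank among the $k$ largest in every coordinate in $\alpha$. Let $\widehat{\mathbb K}(c)$ be the family of groups that are cliques of the graph with edges $\{ij:\widehat\rho_{ij}/(2-\widehat\rho_{ij})\ge c\}$. Only the bivariate bias matters:
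$$b=\max_{ij}\Big|\frac nk\,\mathbb P[V_i>n/k,\ V_j>n/k]-\rho_{ij}\Big|.$$

**Proposition 3.**

*(a) Assume Condition 2 or 3. Let $0<\delta\le1$ and $\varepsilon=6\delta+2b$. With probability at least $1-2d^2e^{-k\delta^2/3}$,*
$$\mathbb M(c+\varepsilon)\subset\widehat{\mathbb K}(c)\subset\mathbb M(c-\varepsilon)\qquad\text{for all }c .$$

*(b) Let $\boldsymbol X=S\boldsymbol W$, with $\boldsymbol W$ as in Example 2 and $S$ an independent standard Pareto variable. If $8(k+\log d)\le n/(1+\theta)$, then $b=0$ and*
$$\mathbb P[\widehat\rho_{\{1,\dots,d\}}>0]\le e^{-k}+8(k+\log d)\prod_{l=2}^d\frac l{l+\theta}.$$

In the setting of (b), fix $0<c<1/(1+\theta)$ and let $d,k\to\infty$. The target is the single maximal group $\{1,\dots,d\}$. The pairwise procedure finds it with probability tending to one when $k$ is a large enough multiple of $\log d$. The original CLEF and its Peng and Hill variants discard every group without a joint exceedance. They therefore miss the target with probability tending to one as long as $k=o(d^\theta)$.

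## 7 Conclusion

A tolerance for $\kappa_\alpha$ that is independent of the group size is justified for log-concave models, totally positive models and positively correlated extremal-$t$ models. For totally positive and Hüsler–Reiss models, the same inequality shows that the population criterion adds nothing beyond pairs. Conversely, a group whose coefficient is significantly below that of all its pairs is evidence against both classes. Overlapping extreme directions are one possible cause.

The correct power of $\chi$ in Theorem 1, which lies between $1$ and $15$, remains unknown. We also do not know whether (4) holds for all nested logistic models. On the statistical side, Proposition 3 is deliberately elementary. High-dimensional approximations for low-order margins [6] may allow it to be refined into calibrated simultaneous tests.

## Appendix A. Proofs

We use the following known results. Recall also that linear images of log-concave vectors are log-concave. A vector is isotropic if it is centred and has identity covariance.

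**(T1) KLS inequality** [4, Theorem 1.1]; see also [2]. If $\boldsymbol\xi$ is log-concave with invertible covariance $\Sigma$ and $g$ is locally Lipschitz, then $\operatorname{Var}g(\boldsymbol\xi)\le C\,\mathbb E\langle\Sigma\nabla g,\nabla g\rangle$. This is the isotropic statement after an affine change of variables. It implies [16] that $\mathbb E\exp\{|g-\mathbb Eg|/(C\sigma)\}\le2$ if $\boldsymbol\xi$ is isotropic and $g$ is $\sigma$-Lipschitz.

**(T2) Slicing theorem** [18]. A log-concave probability density $g$ on $\mathbb R^l$ with covariance $\Sigma$ satisfies $\|g\|_\infty\le C^l(\det\Sigma)^{-1/2}$.

**(T3) Dimension one** [20, Section 5]. A real log-concave variable $Y$ with standard deviation $s>0$ has density at most $1/s$, and $\mathbb E\exp\{|Y-\mathbb EY|/(Cs)\}\le2$.

**(T4) Four functions theorem** [17, Theorem 2.1]. If $\nu$ has an $\mathrm{MTP}_2$ density and $I,J$ are products of intervals, then $\nu(I)\nu(J)\le\nu(I\vee J)\nu(I\wedge J)$. Here $I\vee J=\{\boldsymbol x\vee\boldsymbol y:\boldsymbol x\in I,\boldsymbol y\in J\}$, and likewise for $I\wedge J$.

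**(T5) Gaussian isoperimetry** [5]. Let $Z$ be a $D$-Lipschitz function of a standard Gaussian vector, for instance a minimum of jointly Gaussian variables with variances at most $D^2$. If $\mathbb P[Z>0]=\bar\Phi(z)$, then for $u\ge0$,
$$\mathbb P[Z>u]\le\bar\Phi(z+u/D),\qquad \mathbb P[Z>-u]\ge\bar\Phi(z-u/D).$$
We also use that the normal hazard rate is increasing, so that $\bar\Phi(z+u)/\bar\Phi(z)$ is nonincreasing in $z$.

### Proof of Theorem 2

We may assume that the vector is not constant. Write $Y_i=\mathbb EY_i+\langle\boldsymbol a_i,\boldsymbol\xi\rangle$, where $\boldsymbol\xi$ is isotropic and log-concave in some $\mathbb R^m$ and $|\boldsymbol a_i|\le\sigma$.

In this proof, $\mathbb P_t$, for $t\in[0,1]$, is the law with density proportional to $e^{tZ}$ with respect to $\mathbb P$. Since $Z$ is a concave function of $\boldsymbol\xi$, the vector $\boldsymbol\xi$ is log-concave under $\mathbb P_t$. Its covariance $\Sigma_t$ is invertible, and $\Sigma_0$ is the identity.

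We have $\mathbb Ee^{(1+\varepsilon)Z}<\infty$. Hence, for every function $g$ of $\boldsymbol\xi$ of polynomial growth,
$$\frac d{dt}\mathbb E_tg=\operatorname{Cov}_t(g,Z).\tag{6}$$
Put $v(t)=\operatorname{Var}_tZ$, $M=\mathbb E_1Z-\mathbb E_0Z=\int_0^1v$ and $H=1+M$. Then $\int_0^1\sqrt v\le\sqrt H$.

Since $\log\mathbb Ee^Z=\int_0^1\mathbb E_tZ\,dt\le\mathbb E_1Z$, it suffices to bound $M$. By Jensen's inequality, the Kullback–Leibler divergence satisfies
$$\mathrm{KL}(\mathbb P_t\,\|\,\mathbb P_0)=t\,\mathbb E_tZ-\log\mathbb Ee^{tZ}\le t(\mathbb E_tZ-\mathbb E_0Z)\le M.\tag{7}$$

*Step 1: at each time, few eigenvalues are large.* Let $\lambda_1(t)\ge\lambda_2(t)\ge\cdots$ be the eigenvalues of $\Sigma_t$. We claim that, for a universal $C_1\ge1$,
$$\lambda_l(t)\le C_1(1+H/l)^2.\tag{8}$$

Project $\boldsymbol\xi$ onto the span of the first $l$ eigenvectors of $\Sigma_t$. Let $f$ and $g$ be the densities of the projection under $\mathbb P_0$ and $\mathbb P_t$, respectively. Both are log-concave and $f$ is isotropic. Take $f$ upper semicontinuous, so that it attains its maximum at some $\boldsymbol x_0$.

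The function $Q=\log(\|f\|_\infty/f)$ is convex and vanishes at $\boldsymbol x_0$. For $0<\beta\le1$, we thus have $Q(\boldsymbol x_0+\beta(\boldsymbol x-\boldsymbol x_0))\le\beta Q(\boldsymbol x)$, whence $\int e^{-\beta Q}\le\beta^{-l}/\|f\|_\infty$. By Gibbs' inequality, the entropy $\operatorname{Ent}g=-\int g\log g$ satisfies
$$\operatorname{Ent}g\le\beta\int gQ+l\log(1/\beta)-\log\|f\|_\infty .\tag{9}$$
By (7) and the data processing inequality,
$$\int gQ-\log\|f\|_\infty-\operatorname{Ent}g\le H .$$
In particular $\int gQ$ is finite. Combining the last display with (9) for $\beta=1/2$ gives $\int gQ\le2(H+l)$.

Now take $\beta=l/(H+l)$ in (9), and use $-\log\|f\|_\infty\le\operatorname{Ent}f\le\frac l2\log(2\pi e)$. We get
$$\operatorname{Ent}g\le Cl+l\log(1+H/l).$$
On the other hand, (T2) gives $\operatorname{Ent}g\ge-\log\|g\|_\infty\ge\frac l2\log\lambda_l(t)-Cl$. This proves (8).

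Put $K=4C_1H^{2/3}$. By (8), at most $H^{2/3}$ eigenvalues of $\Sigma_t$ exceed $K$, and $\lambda_1(t)\le4C_1H^2$.

*Step 2: one subspace serves for all times.* For a subspace $E\subset\mathbb R^m$, let $\Sigma_t|_E$ be the covariance under $\mathbb P_t$ of the orthogonal projection of $\boldsymbol\xi$ onto $E$. We construct a subspace $G$ such that
$$\dim G^\perp\le CH^{5/6},\qquad \big\|\Sigma_t|_G\big\|_{\mathrm{op}}\le eK\quad\text{for all }t\in[0,1].\tag{10}$$

Let $\boldsymbol\zeta$ be the projection of $\boldsymbol\xi$ onto $E$, standardized to be isotropic under $\mathbb P_t$. By (6) and (T1),
$$\Big|\frac d{dt}\log\det(\Sigma_t|_E)\Big|=\big|\operatorname{Cov}_t(|\boldsymbol\zeta|^2,Z)\big|\le C\sqrt{v(t)\dim E}.$$
For any subspace $G$, define
$$\Psi_G(t)=\sum_{\lambda}\log_+(\lambda/K),$$
where the sum runs over the eigenvalues of $\Sigma_t|_G$, with multiplicity. By eigenvalue interlacing, at most $H^{2/3}$ terms are nonzero. Interlacing also shows that $\Psi_G(t)$ is the maximum of $\log\det(K^{-1}\Sigma_t|_E)$ over subspaces $E\subset G$ with $\dim E\le H^{2/3}$, the zero subspace contributing $0$. Therefore
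$$\Psi_G(t)-\Psi_G(s)\le CH^{1/3}\int_s^t\sqrt v,\qquad s\le t.\tag{11}$$

Start from $G_0=\mathbb R^m$ and $t_0=0$, so that $\Psi_{G_0}(0)=0$. Given $G_n$ and $t_n$, let $t_{n+1}$ be the first $t\in[t_n,1]$ at which $\Sigma_t|_{G_n}$ has an eigenvalue of at least $eK$. Let $G_{n+1}$ be the orthogonal complement in $G_n$ of a corresponding eigenvector. Stop if there is no such $t$.

Each step removes that eigenvalue and leaves the others unchanged. Hence $\Psi_{G_{n+1}}(t_{n+1})\le\Psi_{G_n}(t_{n+1})-1$. Since $\Psi\ge0$, summing (11) over the successive intervals shows that the number of steps is at most $CH^{1/3}\sqrt H$. The final subspace $G$ is contained in every $G_n$, so it satisfies (10).

*Step 3: reduction to one coordinate.* The ball of radius $\sigma$ in $G^\perp$ can be covered by $(3H)^{\dim G^\perp}$ balls of radius $\sigma/H$. We can thus partition $\{1,\dots,N\}$ into $q$ nonempty classes, within each of which the projections of the $\boldsymbol a_i$ onto $G^\perp$ are at most $2\sigma/H$ apart, with
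$$\log q\le CH^{5/6}\log(3H)\le CH^{6/7}.$$

For a class $I$, the variable $Z_I=\min_{i\in I}Y_i$ is a $\sigma$-Lipschitz function of $\boldsymbol\xi$. By (T1),
$$\mathbb E_0\max_I|Z_I-\mathbb E_0Z_I|\le C\sigma\log(2q).$$
Since $Z=\min_IZ_I$, some class $I$ satisfies
$$\mathbb E_0Z_I\le\mathbb E_0Z+C\sigma H^{6/7}.\tag{12}$$

Fix $i_0\in I$ and put $g=Z_I-Y_{i_0}$. Almost everywhere, $\nabla g$ is one of the vectors $\boldsymbol a_i-\boldsymbol a_{i_0}$ with $i\in I$. Splitting these vectors along $G$ and $G^\perp$ gives, for all $t$,
$$|\Sigma_t^{1/2}(\boldsymbol a_i-\boldsymbol a_{i_0})|\le2\sigma\sqrt{eK}+\sqrt{\lambda_1(t)}\,\frac{2\sigma}H\le C\sigma H^{1/3}.$$
By (T1), $\operatorname{Var}_tg\le C\sigma^2H^{2/3}$. By (6), $\mathbb E_1g-\mathbb E_0g\le C\sigma H^{5/6}$. As $Z\le Z_I=Y_{i_0}+g$, it follows from (12) that
$$M\le\mathbb E_1Y_{i_0}-\mathbb E_0Y_{i_0}+C\sigma H^{6/7}.$$

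*Step 4: conclusion.* The entropy inequality and (7) give
$$(1+\varepsilon)(\mathbb E_1Y_{i_0}-\mathbb E_0Y_{i_0})\le\mathrm{KL}(\mathbb P_1\,\|\,\mathbb P_0)+B\le M+B.$$
Hence $\varepsilon M\le B+C\sigma(1+M)^{6/7}$. If $M>\max(1,2B/\varepsilon)$, this forces $M\le C(\sigma/\varepsilon)^7$. Since $\sigma/\varepsilon\ge1$, the stated bound holds in all cases. ∎

### Proof of Theorem 1

The vector $\boldsymbol U$ is log-concave under each $\mathbb P_j$. Fix a pair $ij\subset\alpha$ and put $Y=U_i-U_j$. Since $\chi\le m_j\le1$,
$$\mathbb E_je^Y=m_i/m_j\le1/\chi,\qquad \mathbb E_j\min(e^Y,1)=\rho_{ij}/m_j\ge\chi .$$
Let $\ell=\log(4/\chi^2)$. Each of the events $\{Y>\ell\}$ and $\{Y<-\ell\}$ contributes at most $\chi/4$ to the second expectation. Thus $\mathbb P_j[|Y|\le\ell]\ge\chi/2$.

By (T3), the standard deviation of $Y$ is at most $\sigma:=4\ell/\chi$. Chebyshev's inequality then gives $|\mathbb E_jY|\le\ell+\sigma\sqrt{2/\chi}\le C\chi^{-2}$. By symmetry, the same bounds hold for $Y$ under $\mathbb P_i$.

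Take $\varepsilon=1/(C\sigma)\le1$, with $C$ as in (T3). Then
$$\mathbb E_je^{(1+\varepsilon)Y}=\frac{m_i}{m_j}\,\mathbb E_ie^{\varepsilon Y}\le\frac2\chi\,e^{\varepsilon|\mathbb E_iY|}.$$
So Theorem 2 applies under $\mathbb P_j$ to $(U_i-U_j)_{i\in\alpha\setminus j}$, with $B=C\chi^{-2}$. Since $\ell^{14}\le C/\chi$, it yields
$$\log\mathbb E_j\,e^{Z_j-\mathbb E_jZ_j}\le C\sigma\chi^{-2}+C\sigma^{14}\le C\chi^{-15}.$$

By (T1), $\operatorname{Var}_jZ_j\le C\sigma^2$. By Jensen's inequality, $\mathbb E_jZ_j\le\log(1/\chi)\le\sigma$. For a large enough $C$, the number $u_0=\mathbb E_jZ_j-C\sigma$ therefore satisfies $u_0\le0$ and $\mathbb P_j[Z_j>u_0]\ge1/2$.

The function $u\mapsto\mathbb P_j[Z_j>u]$ is log-concave, because it is a log-concave measure evaluated on translates of an orthant. Hence the law of $Z_j-u$ given $Z_j>u$ is stochastically nonincreasing in $u$. If $p_j>0$, then (3) gives
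$$1+\frac{A_j}{p_j}=\mathbb E_j[e^{Z_j}\mid Z_j>0]\le\mathbb E_j[e^{Z_j-u_0}\mid Z_j>u_0]\le2e^{C\sigma}\,\mathbb E_je^{Z_j-\mathbb E_jZ_j}\le\exp(C\chi^{-15}).$$
If $p_j=0$, then $A_j=0$. The result follows from (1) and (2). ∎

### Proof of Proposition 1

Let $L=1/(54\chi)\ge5$, and let $\bar y$ be the average of $y_1,y_2,y_3$. On the logarithmic scale, consider the density proportional to
$$\exp\{-\max(y_1,y_2,y_3,\bar y+L)\}\ \mathbf 1\{\max\nolimits_jy_j-\min\nolimits_jy_j\le6L\}.$$
It is exchangeable and log-concave. It is multiplied by $e^{-t}$ when $t$ is added to all coordinates. After normalization, it thus defines an exponent measure satisfying Condition 1.

On $\{y_1\ge y_2\ge y_3\}$, put $g=y_1-y_2$ and $h=y_2-y_3$. The density is proportional to $e^{-y_1}w(g,h)$, where
$$w(g,h)=\exp\{-(L-(2g+h)/3)_+\}\,\mathbf 1\{g+h\le6L\}.$$
Up to a common factor, the events that at least one, two and three coordinates are positive have masses
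$$N_1=\iint w,\qquad N_2=\iint e^{-g}w,\qquad N_3=\iint e^{-g-h}w,$$
with integrals over $g,h\ge0$.

Clearly $N_1\le18L^2$. Restricting to $g\le1$ and $3L\le h\le5L$, where $w=1$, gives $N_2\ge L$. The bound $w\le e^{-L+(2g+h)/3}$ gives $N_3\le\frac92e^{-L}$. Therefore
$$\rho_{12}=\frac{N_2+2N_3}{N_1+N_2+N_3}\ge\frac{N_2}{3N_1}\ge\frac1{54L},\qquad \kappa_{\{1,2,3\}}=\frac{N_3}{N_2}\le e^{-L}.\qquad∎$$

### Proof of Theorem 3 under Condition 2, and of Proposition 2

For the theorem, let $\nu$ be the image of $\mu$ on the logarithmic scale. For the proposition, let $\nu$ be the law of $(\log V_j-u)_j$. In both cases, $\rho=\nu\{y_l>0\ \forall l\in\alpha\}$ is positive and $A_j=\nu\{y_j\le0,\ y_l>0\ \forall l\in\alpha\setminus j\}$. Put
$$p_j=\lim_{\delta\downarrow0}\delta^{-1}\nu\{0<y_j\le\delta,\ y_l>0\ \forall l\in\alpha\setminus j\},\qquad h=\rho^{-1}\sum_{j\in\alpha}p_j .$$

In the theorem, the measure in this limit equals $m_j\int_0^\delta e^{-s}\,\mathbb P_j[Z_j>-s]\,ds$. Since $\nu$ has a density, ties carry no mass. So $p_j$ agrees with (3), and $h=1$. In the proposition, $h=1/\eta_\alpha(u)$ by the chain rule.

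Let $o_j=A_j/p_j$, with $o_j=0$ if $p_j=0$. The latter can happen only in the theorem, and then $A_j=0$.

Fix a pair $ij\subset\alpha$ and mark the corresponding quantities for this pair with a prime. Apply (T4) to
$$I=\{y_j\le0,\ y_l>0\ \forall l\in\alpha\setminus j\},\qquad J=\{0<y_j\le\delta,\ y_i>0\}.$$
Here $I\vee J=\{0<y_j\le\delta,\ y_l>0\ \forall l\in\alpha\setminus j\}$ and $I\wedge J=\{y_j\le0,\ y_i>0\}$. Letting $\delta\downarrow0$ gives $A_jp_j'\le p_jA_j'$, and letting $\delta\to\infty$ gives $A_j\rho'\le\rho A_j'$. As $p_j\le p_j'$, we obtain
$$o_j\le o_j',\qquad A_j/\rho\le A_j'/\rho'.\tag{13}$$

Label the elements of $\alpha$ so that $o_1\ge o_2\ge\cdots$, and take the pair to be $\{1,2\}$. We may assume $o_1>0$, since otherwise $\theta_\alpha=0$. Put $a=A_1/\rho$ and $a'=A_1'/\rho'$. Using (13) and $o_2\le o_1\le o_1'$,
$$\begin{aligned}
\theta_\alpha&\le a+o_2(h-a/o_1)\le o_2h+a(1-o_2/o_1')\le o_2h+a'(1-o_2/o_1')\\
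&=a'+o_2\,p_2'/\rho'+o_2(h-h')\le\theta_{12}+o_2(h-h').
\end{aligned}$$
In the theorem, $h=h'=1$, so $\theta_\alpha\le\theta_{12}$. In the proposition, $o_2\le\min(o_1',o_2')\le\theta_{12}/h'$, so $\theta_\alpha\le\theta_{12}\max(1,h/h')$. ∎

### Proof of Theorem 3 under Condition 3

For a standard normal variable $N$, $D>0$ and $z\in\mathbb R$, put
$$K(D,z)=\frac{\mathbb E\max(e^{D(N-z)},1)}{\mathbb E\min(e^{D(N-z)},1)}.$$
Define $q\in(0,1)$ by $q/(1-q)=e^{D^2/2-Dz}$. Then
$$\frac1{1+K(D,z)}=\int\min\{q\,\varphi(x-D),(1-q)\varphi(x)\}\,dx .$$
The right-hand side is concave in $q$ and symmetric about $q=1/2$. Hence $K(D,\cdot)$ is nonincreasing on $(-\infty,D/2]$ and has its global minimum at $D/2$.

For $j\in\alpha$, let $j^*\in\alpha\setminus j$ maximize $\Gamma_{ij}$ over $i$, and put $D_j^2=\Gamma_{jj^*}$. Under $\mathbb P_j$, the vector $\boldsymbol U$ is Gaussian with unchanged covariance. So $U_{j^*}-U_j$ is distributed as $D_j(N-z_j^*)$ for some real $z_j^*$, and
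$$1/\kappa_{jj^*}=K(D_j,z_j^*).$$
Define $z_j$ by $\bar\Phi(z_j)=\mathbb P_j[Z_j>0]$. Since $Z_j\le U_{j^*}-U_j$, we have $z_j^*\le z_j\le\infty$.

*Case 1: $z_j\le D_j/2$ for some $j$.* If at most one member of $\alpha$ is not large, then either $j$ is large or $j$ is the only exception. By (3) and both parts of (T5),
$$\frac1{\kappa_\alpha}\le\frac{m_j+A_j}{\rho_\alpha}=\frac{\mathbb E_j\max(e^{Z_j},1)}{\mathbb E_j\min(e^{Z_j},1)}\le K(D_j,z_j)\le K(D_j,z_j^*)=\frac1{\kappa_{jj^*}}.$$

*Case 2: $z_j>D_j/2$ for all $j$.* If $z_j=\infty$, then $A_j=0$. Otherwise (T5) gives
$$\frac{A_j}{p_j}\le\int_0^\infty e^u\,\frac{\bar\Phi(z_j+u/D_j)}{\bar\Phi(z_j)}\,du\le\int_0^\infty e^u\,\frac{\bar\Phi(D_j/2+u/D_j)}{\bar\Phi(D_j/2)}\,du=\frac{1-2\bar\Phi(D_j/2)}{\bar\Phi(D_j/2)} .$$
The last expression equals $K(D_j,D_j/2)-1$, which is at most $K(D_j,z_j^*)-1=\theta_{jj^*}$. Conclude by (2). ∎

### Proof of Theorem 4

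By Slepian's inequality, $\rho_\alpha>0$. Fix $j\in\alpha$. In Steps 1–3, let $r=\min_{i\in\alpha\setminus j}R_{ij}$ and
$$T=\max\{(1-r)/r,\ 1/\psi_\gamma(r)-1\}.$$
We show that $A_j\le Tp_j$. Since $T$ is decreasing in $r$, the bound in the theorem then follows from (2).

Put $h(\varrho;x,y)=(y-\varrho x)/\sqrt{1-\varrho^2}$. There are jointly Gaussian standard variables $\xi_i$ such that
$$Q(x,y):=\mathbb P[G_i>y\ \forall i\in\alpha\setminus j\mid G_j=x]=\mathbb P[\xi_i>h(R_{ij};x,y)\ \forall i\in\alpha\setminus j].$$
Let $Q_0(x,y)=\bar\Phi(h(r;x,y))$, so that $Q\le Q_0$. Up to a common constant factor, which we omit,
$$p_j=\int_0^\infty\tau^\gamma\varphi(\tau)Q(\tau,\tau)\,d\tau,\qquad A_j=\iint_{y>x_+}\gamma y^{\gamma-1}\varphi(x)Q(x,y)\,dx\,dy .$$
Put $w(\tau)=Q(\tau,\tau)/Q_0(\tau,\tau)$ and $\tau^*=\tau^*(x,y)=(y-rx)/(1-r)$.

*Step 1: comparison with a pair.* We claim that, for $y>x_+$,
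$$Q(x,y)\le Q_0(x,y)\min_{x_+\le\tau\le\tau^*}w(\tau).\tag{14}$$
Fix $\tau$ in this range and let $\delta(\varrho)=h(\varrho;x,y)-h(\varrho;\tau,\tau)$. We have $\delta(r)\ge0$ because $\tau\le\tau^*$. For $0\le\varrho<1$,
$$\delta'(\varrho)=\frac{(1-\varrho)(\tau-x)+\varrho(y-x)}{(1-\varrho^2)^{3/2}}\ge0 .$$
Thus $\delta(R_{ij})\ge\delta(r)$ for all $i$.

Write $Q(\tau,\tau)=\bar\Phi(z)$, where $z\ge z_0:=h(r;\tau,\tau)$. Applying (T5) to $\min_i\{\xi_i-h(R_{ij};\tau,\tau)\}$ gives
$$Q(x,y)\le\bar\Phi(z+\delta(r))\le\bar\Phi(z)\,\frac{\bar\Phi(z_0+\delta(r))}{\bar\Phi(z_0)}=w(\tau)Q_0(x,y).$$

*Step 2: an inequality on intervals.* Let $P(d\tau)=\tau^\gamma\varphi(\tau)Q_0(\tau,\tau)\,d\tau$. For $0\le a<b\le\infty$, define
$$A(a,b)=\iint_{a\le x_+<y,\ \tau^*\le b}\gamma y^{\gamma-1}\varphi(x)Q_0(x,y)\,dx\,dy .$$
We claim that
$$A(a,b)\le T\,P([a,b]).\tag{15}$$

First let $a=0$. Change variables to $\tau=\tau^*$ and $v=y/\tau\in(0,1)$. Then $x=\tau(v-1+r)/r$, the Jacobian is $\tau(1-r)/r$, and $Q_0(x,y)=Q_0(\tau,\tau)$. Hence $A(0,b)=\int_0^bg\,dP$, where
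$$g(\tau)=\frac{1-r}r\int_0^1\gamma v^{\gamma-1}\exp\Big\{\frac{\tau^2}2\Big(1-\frac{(v-1+r)^2}{r^2}\Big)\Big\}\,dv .$$
The function $g$ is convex in $\tau^2$ and $g(0)\le T$. So $\{g\le T\}$ is an interval containing $0$.

It follows that $b\mapsto A(0,b)-TP([0,b])$ is first nonincreasing and then nondecreasing. It vanishes at $b=0$. It is nonpositive at $b=\infty$, because $A(0,\infty)/P([0,\infty))=1/\psi_\gamma(r)-1$ by the symmetry of a pair with correlation $r$. This proves (15) for $a=0$.

For $a>0$, the substitution $y=vx$ gives $A(a,b)=\int_a^bf\,dP$, where
$$f(x)=\int_1^{r+(1-r)b/x}\gamma v^{\gamma-1}\frac{Q_0(x,vx)}{Q_0(x,x)}\,dv .$$
The ratio in the integrand has the form $\bar\Phi(c_1x)/\bar\Phi(c_0x)$ with $c_1\ge c_0>0$, so it is nonincreasing in $x>0$. The same is true of the upper limit of integration. Thus $f$ is nonincreasing on $(0,b)$, and
$$\frac{A(a,b)}{P([a,b])}\le\frac{\int_0^bf\,dP}{P([0,b])}\le\frac{A(0,b)}{P([0,b])}\le T.$$

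*Step 3: integration over level sets.* The function $w$ is continuous. For $s>0$, the set $\{\tau\ge0:w(\tau)>s\}$ is therefore a countable union of disjoint intervals, its connected components. The minimum in (14) exceeds $s$ only if $[x_+,\tau^*]$ lies in one of them. Summing (15) over these intervals and integrating over $s$ yields
$$A_j\le T\int_0^\infty P\{w>s\}\,ds=T\int w\,dP=Tp_j .$$

*Step 4: sharpness.* Let all correlations equal $r$, and index the coefficients by the group size $s$. Pairs attain $\psi_\gamma(r)$, so it remains to show that $\sup_s\theta_s\ge(1-r)/r$. We use the known polynomial decay of equicorrelated orthant probabilities (see [25]), for which the following bound suffices.

For $\delta\in(0,1)$ and $u=\sqrt{2(1-\delta)\log s}$, with $N$ standard normal,
$$\mathbb P[\min\nolimits_{j\le s}G_j>0]=\mathbb E\,\Phi\big(N\sqrt{r/(1-r)}\big)^s\le\Phi(u)^s+\bar\Phi\big(u\sqrt{(1-r)/r}\big)=O\big(s^{-(1-\delta)(1-r)/r}\big).$$
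By Hölder's inequality, $\rho_s\le s^{-(1-r)/r+o(1)}$. On the other hand, (1) gives $\rho_s=\rho_{s-1}\,s/(s+\theta_s)$. With $\theta^*=\sup_s\theta_s$, this implies $\rho_s\ge s^{-\theta^*}$. Hence $\theta^*\ge(1-r)/r$. ∎

### Proofs of Corollaries 1–3

*Corollary 1.* For (a), apply (4) to every subgroup of a clique.

For (b), suppose first that $\psi_\gamma(c)\le c$. Every edge satisfies $\psi_\gamma(R_{ij})\ge c\ge\psi_\gamma(c)$, so $R_{ij}\ge c$. Theorem 4 then gives $\kappa_\beta\ge c$ for every clique $\beta$.

If $\psi_\gamma(c)>c$, choose $r\in(0,c)$ with $\psi_\gamma(r)>c$ and let all correlations equal $r$. The graph is complete. By the sharpness part of Theorem 4, some group has $\kappa_\alpha<c$ once $d$ is large enough. ∎

*Corollary 2.* By Theorems 1 and 3, $\theta_\beta\le\theta$ for every group $\beta\subset\alpha$. By (1), $\sum_{j\in\beta}\rho_{\beta\setminus j}=(|\beta|+\theta_\beta)\rho_\beta$. Thus
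$$\rho_\beta\ge\frac{|\beta|}{|\beta|+\theta}\,\min_{j\in\beta}\rho_{\beta\setminus j}.\tag{16}$$
Iterate, and use $\sum_{l=2}^s\log(1+\theta/l)\le\theta\log s$. Example 2 gives equality in the first bound. ∎

*Corollary 3.* The inclusion $\mathbb M(c)\subset\mathbb M$ is clear. Since $\mathbb M$ is closed under taking subgroups, it suffices to prove that $\kappa_\alpha\ge\frac12\chi(h+1)^{-\theta}$ for $\alpha\in\mathbb M$.

Such a group is contained in some $\alpha_l$. The marginal masses of $\mu_l$ are at most one. By Theorems 1 and 3, the coefficients $\theta_\beta$ computed from $\mu_l$ are therefore at most $\theta$.

If $|\alpha|\ge h+2$, no set $\alpha\setminus j$ is contained in another $\alpha_{l'}$. Only $\mu_l$ contributes to (1), so
$$\kappa_\alpha\ge\frac1{1+\theta}\ge2^{-1-\theta}\ge\tfrac12\chi(h+1)^{-\theta}.$$

If $|\alpha|\le h+1$, iterating (16) for $\mu_l$ down to pairs gives $\rho_\alpha\ge\chi(h+1)^{-\theta}$. Moreover $\rho_\alpha+\sum_jA_j\le2$, because on the corresponding event at least one of any two given members of $\alpha$ is large. The bound follows. ∎

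### Proof of Proposition 3

(a) Let $N_j$ count the observations with $V_j>n/k$, and let $N_{ij}$ count those with $\min(V_i,V_j)>n/k$. These are at most $d^2$ binomial variables, each with mean at most $k$. By Bernstein's inequality, with the stated probability they are all within $k\delta$ of their means.

The set of the $k$ largest observations in coordinate $j$ and the set counted by $N_j$ are nested. Hence
$$|k\widehat\rho_{ij}-N_{ij}|\le|N_i-k|+|N_j-k|,$$
and so $|\widehat\rho_{ij}-\rho_{ij}|\le3\delta+b$. The map $x\mapsto x/(2-x)$ is $2$-Lipschitz on $[0,1]$. Therefore $\mathbb K(c+\varepsilon)\subset\widehat{\mathbb K}(c)\subset\mathbb K(c-\varepsilon)$, and Corollary 1 applies.

(b) For $x\ge1+\theta$ and nonempty $\beta$, we have $\mathbb P[\min_{j\in\beta}X_j>x]=\rho_\beta/x$. This gives $b=0$.

Put $k'=8(k+\log d)$ and $x=n/k'$. By Chernoff's bound, a given coordinate has fewer than $k$ values above $x$ with probability at most $e^{-k'/8}=e^{-k}/d$. If this happens for no coordinate, then $\widehat\rho_{\{1,\dots,d\}}>0$ requires an observation with all coordinates above $x$. The expected number of such observations is $k'\rho_{\{1,\dots,d\}}$. ∎

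## Appendix B. The pairwise algorithm

**Input:** $n$ observations, an integer $k$ and a tolerance $c$.

1. For each variable, mark its $k$ largest observations.
2. For each pair, let $\widehat\rho_{ij}$ be the number of observations marked for both variables, divided by $k$.
3. Join $i$ and $j$ if $\widehat\rho_{ij}\ge2c/(1+c)$.

**Output:** the maximal cliques with at least two vertices.

Maximal cliques can be listed in time polynomial in $d$ per clique [29]. By comparison, CLEF evaluates all $2^s-s-1$ subgroups of a group of size $s$ before returning it.
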